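\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbf R}
\newcommand{\Eg}{\mathbf E_g}
\newcommand{\G}{\hat{\mathfrak G}_{\mathbf S}(\cH)}

\title{A One-Martingale Proof and a Correction of the\\ Generalization Bound for Data-driven Loss Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rui, Cao, Zhao, Meng and Ng train a weight network on several variational denoising models and transfer it to others. Their main theorem bounds the resulting excess risk by two statistical terms and a model divergence. As printed, the theorem is false: in a two-pixel example the divergence vanishes, while the excess risk is a positive constant at every sample size. We give a short, self-contained proof of a corrected theorem. The statistical terms follow, with smaller constants, from an inequality about a single sample and one telescoping sum. No ghost sample, Rademacher complexity, Gaussian comparison theorem or union bound is needed. The corrected divergence follows from expanding a square, and both of its coefficients are optimal. The printed bound is recovered whenever the faulty lemma behind it has a true conclusion. The same argument gives the other two theorems of that paper.
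\end{abstract}

\section{Introduction}

A weighted variational denoiser maps a noisy image $\Y\in\mathbb R^M$ to
\begin{equation}\label{model}
f_R^h(\Y)=\arg\min_{\X}\ \tfrac12\|h(\Y)\odot(\Y-\X)\|^2+R(\X),
\end{equation}
where $R$ is a regularizer and $h(\Y)$ assigns a weight to each pixel. In the data-driven loss weighting (DLW) scheme of Rui et al.\ \cite{DLW}, $h$ is a network, trained with $T$ source regularizers and then used with $S$ target regularizers. For a linearized form of \eqref{model}, their main theorem \cite[Theorem 2.9]{DLW} asserts that, with probability at least $1-\delta$, the excess target risk satisfies
\begin{equation}\label{printed}
\Eg\le 6L_n\bar L_H\G+\frac{6B_l}{T}\sqrt{\sum_{t=1}^T\frac1{N_t}}\sqrt{\frac{\log(2/\delta)}2}
+\underbrace{\E\Big\{\frac{8B_d}{\sqrt M\varepsilon}A_1+\frac{2}{M\varepsilon^2}A_2\Big\}}_{U}.
\end{equation}
Here $\G$ is an empirical Gaussian complexity, and $A_1,A_2$ compare the gradients of the source and target regularizers. All symbols are defined in Section~\ref{sec:method}. Statement numbers refer to the revised arXiv version of \cite{DLW}.

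Earlier work relevant to such bounds falls into four groups.
a) \emph{Symmetrization and concentration.} Bartlett and Mendelson \cite{BM} bound a uniform deviation by a Rademacher complexity, using a ghost sample and McDiarmid's inequality \cite{McD}. Multitask bounds in this tradition are given by Maurer et al.\ \cite{MPR} and Shu et al.\ \cite{SMX}.
b) \emph{Contraction.} Lipschitz maps are removed from a complexity either by Gaussian comparison or by Maurer's vector contraction inequality \cite{Mau}, whose proof extends a two-point argument of Meir and Zhang \cite{MZ}.
c) \emph{Pathwise inequalities.} Rakhlin and Sridharan \cite{RS} obtain tail bounds by dominating a supremum with a scalar martingale. Potentials that average over unseen data appear in the random playout method \cite{RSS}.
d) \emph{Transfer.} Adding a discrepancy to a source error is standard in domain adaptation \cite{BD}. Liao et al.\ \cite{LSX} recently did so for denoising, but they bound the error of predicted hyperparameters rather than $\Eg$.

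The argument in \cite{DLW} uses two applications of McDiarmid's inequality, symmetrization, vector contraction and the Sudakov--Fernique inequality. It ends with an estimate of the model difference, \cite[Lemma 2.8]{DLW}, which is incorrect. We know of no other proof or correction of \eqref{printed}.

Our approach is to replace the summands of the empirical process by Gaussian summands one at a time, in the manner of Lindeberg \cite{Lin}, and to reveal each sample at the moment its summand is replaced. The errors of these replacements are dominated by a martingale with bounded increments. This note contributes the following.
\begin{enumerate}
\item We prove the statistical part of \eqref{printed} from first principles in one pass through the sample. The constants $6$ and $6$ become $\sqrt{2\pi}$ and $3$.
\item We show that \eqref{printed} itself is false, whatever constants are used. Accordingly, what we prove is a corrected statement, Theorem~\ref{thm:main}, whose divergence coefficients are optimal.
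\item We recover \eqref{printed} in every instance where the conclusion of \cite[Lemma 2.8]{DLW} holds. We also obtain \cite[Theorems 2.7 and 2.10]{DLW}, which concern exact solutions of \eqref{model}.
\end{enumerate}

Section~\ref{sec:method} states the results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:main} contains the entire proof of the main theorem.

\section{Theoretical analysis}\label{sec:method}

\subsection{Notations}
The product $\odot$ and powers of vectors are entrywise, $\X(i)$ is the $i$-th entry of $\X$, and $\|\cdot\|$ is the Euclidean norm. A supremum without a subscript runs over $h$ in the class $\cH$ of weight functions. As in \cite{DLW}, we take suprema to be measurable and the risk minimizers named below to exist. Throughout, $0<\delta<1$.

\subsection{Source and target models}
A noisy/clean pair $(\Y,\X)$ has law $\mathrm D$ on $\mathbb Y\times\mathbb X$, where $\mathbb Y,\mathbb X\subset[-B_d,B_d]^M$. The source regularizers are $R_1,\dots,R_T$ and the target regularizers are $R_{T+1},\dots,R_{T+S}$. All are proper, closed and convex. The restoration map $f_t^h$ of model $t$ is either the exact solution $f_{R_t}^h$ or, in the main theorem, the linearization
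\begin{equation}\label{lin}
f_t^h(\Y)=\Y-h(\Y)^{-2}\odot\nabla R_t(\Y),\qquad \nabla R_t(\Y)\in[-\bar B_y,\bar B_y]^M .
\end{equation}

Source model $t$ has $N_t$ training pairs, and all pairs are independent with law $\mathrm D$. We list them as $\mathbf S=(z_1,\dots,z_n)$ with $z_k=(\Y_k,\X_k)$, write $t(k)$ for the model of $z_k$, and put
\[
a_k=\frac1{TN_{t(k)}},\qquad \nu=\Big(\sum_{k=1}^n a_k^2\Big)^{1/2}=\frac1T\sqrt{\sum_{t=1}^T\frac1{N_t}} .
\]
For a loss $\ell_{up}$, the empirical risk is $\hat\R_{tr}(h)=\sum_k a_k\,\ell_{up}(f^h_{t(k)}(\Y_k),\X_k)$. The expected risks are
\[
\R_{tr}(h)=\frac1T\sum_{t\le T}\E\,\ell_{up}(f_t^h(\Y),\X),\qquad
\R_{te}(h)=\frac1S\sum_{t>T}\E\,\ell_{up}(f_t^h(\Y),\X).
\]
Let $\hat h$ minimize $\hat\R_{tr}$ and let $h_0^*$ minimize $\R_{te}$ over $\cH$. The generalization error and the empirical Gaussian complexity are
\[
\Eg=\R_{te}(\hat h)-\R_{te}(h_0^*),\qquad
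\G=\E_g\sup\sum_{k=1}^n a_k\langle g_k,h(\Y_k)\rangle\ \ge0,
\]
where the $g_k$ are standard Gaussian vectors in $\mathbb R^M$, independent of each other and of $\mathbf S$.

\begin{assumption}\label{as:h}
Every $h\in\cH$ takes values in $[\varepsilon,B_w]^M$, where $0<\varepsilon\le B_w$.
\end{assumption}

\begin{assumption}\label{as:l}
For each $\X\in\mathbb X$, the function $\ell_{up}(\cdot,\X)$ takes values in $[0,B_l]$ and is $L_n$-Lipschitz on the set of images restored by the source models.
\end{assumption}

\begin{remark}
In \cite{DLW} the loss constants are specified on the cube and then applied to restored images. Assumption~\ref{as:l} makes this use explicit, and Remark~\ref{rem:cube} shows that it is needed. The mean squared error (MSE) $\|\hat\X-\X\|^2/M$ satisfies it with $B_l=\rho^2$ and $L_n=2\rho/\sqrt M$ whenever $\rho$ bounds the entries of $\hat\X-\X$ in absolute value. If restored images stay in the cube, $\rho=2B_d$ gives the constants of \cite[Remark 2.4]{DLW}. For \eqref{lin}, one may always take $\rho=2B_d+\bar B_y/\varepsilon^2$.
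\end{remark}

\subsection{Training error estimation}
We begin with a single sample. The function $\mu$ below lies between a centered loss and a Gaussian term, and its oscillation is controlled by the range of the loss alone.

\begin{lemma}[One sample]\label{lem:one}
Let $z=(\Y,\X)\sim\mathrm D$ and let $g$ be a standard Gaussian vector in $\mathbb R^M$. Suppose that $\psi_z:\cH\to[0,b]$ satisfies $\psi_z(h)-\psi_z(h')\le L\|h(\Y)-h'(\Y)\|$ for all $z,h,h'$. For a fixed bounded $v:\cH\to\mathbb R$, put
\[
\mu(z)=\tfrac12\sup(v+2\psi_z)+\tfrac12\sup(v-2\psi_z).
\]
Then
\begin{itemize}
\item[\rm(a)] $\sup v\le\mu(z)\le\sup v+b$;
\item[\rm(b)] $\E_z\sup(v+\E_z\psi_z-\psi_z)\le\E_z\,\mu(z)$;
\item[\rm(c)] $\mu(z)\le\E_g\sup\big(v(h)+\sqrt{2\pi}\,L\langle g,h(\Y)\rangle\big)$.
\end{itemize}
\end{lemma}

Part (b) is a one-sample form of symmetrization, and part (c) is the two-point comparison of \cite{MZ,Mau}. Telescoping the lemma along the sample gives the next theorem.

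\begin{theorem}[Training error]\label{thm:train}
Let Assumptions~\ref{as:h} and~\ref{as:l} hold, and suppose that
\begin{equation}\label{lip}
\|f_t^h(\Y)-f_t^{h'}(\Y)\|\le\Lambda\|h(\Y)-h'(\Y)\|\qquad(t\le T,\ h,h'\in\cH,\ \Y\in\mathbb Y).
\end{equation}
For each fixed $h_0\in\cH$, with probability at least $1-\delta$,
\begin{equation}\label{train}
\R_{tr}(\hat h)-\R_{tr}(h_0)\le\cE(\Lambda):=\sqrt{2\pi}\,L_n\Lambda\,\G+3B_l\,\nu\sqrt{\frac{\log(1/\delta)}2}.
\end{equation}
\end{theorem}

\subsection{Generalization error estimation}
For $j=1,2$, consider the vector
\[
d_j=\frac1T\sum_{t\le T}\big(\nabla R_t(\Y)\big)^j-\frac1S\sum_{t>T}\big(\nabla R_t(\Y)\big)^j\in\mathbb R^M .
\]
The quantities $A_1,A_2$ of \cite{DLW} and our replacement for $A_2$ are
\[
A_1=\|d_1\|,\qquad A_2=\Big|\sum_{i=1}^M d_2(i)\Big|,\qquad \tilde A_2=\sum_{i=1}^M|d_2(i)| .
\]
The constant in \eqref{printed} is $\bar L_H=2B_w\bar B_y/\varepsilon^4$. We also write
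\[
\kappa_j=\varepsilon^{-j}-B_w^{-j},\qquad \Delta=\R_{te}-\R_{tr},\qquad \Omega=\sup_{h,h'\in\cH}\big(\Delta(h)-\Delta(h')\big).
\]

\begin{theorem}[Generalization error]\label{thm:main}
Let Assumptions~\ref{as:h} and~\ref{as:l} hold, let the restoration maps be \eqref{lin}, and let $\ell_{up}$ be the MSE. With probability at least $1-\delta$,
\begin{equation}\label{main}
\Eg\le\sqrt{2\pi}\,L_n\bar L_H\G+\frac{3B_l}{T}\sqrt{\sum_{t=1}^T\frac1{N_t}}\sqrt{\frac{\log(1/\delta)}2}+\Omega .
\end{equation}
Moreover,
\begin{equation}\label{div}
\Omega\le\E\Big\{\frac{4B_d\,\kappa_2}{\sqrt M}A_1+\frac{\kappa_4}{M}\tilde A_2\Big\}.
\end{equation}
\end{theorem}

Like $U$, the right side of \eqref{div} involves the regularizers only through their gradients, and it vanishes when the source and target models agree. It differs from $U$ in the coefficients and in the position of one absolute value. Section~\ref{sec:examples} shows that both changes are forced.

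\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, the printed bound \eqref{printed} holds with probability at least $1-\delta$ whenever $\Omega\le U$. This is so in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\sup|\Delta|\le U/2$, which is the conclusion of \cite[Lemma 2.8]{DLW};
\item[\rm(ii)] $\varepsilon\ge1/\sqrt2$ and, almost surely, no two entries of $d_2$ have opposite signs.
\end{itemize}
\end{corollary}

We next turn to exact solutions of \eqref{model}. The two results below are not needed for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:exact}
Let Assumption~\ref{as:h} hold and let $f_t^h=f_{R_t}^h$. Then $\rho_0=\sup_{t\le T,\,h,\,\Y}\|\Y-f_t^h(\Y)\|_\infty$ is finite, and \eqref{lip} holds with $\Lambda=L_H:=2B_w\rho_0/\varepsilon^2$.
\end{lemma}

If restored images stay in the cube, then $\rho_0\le2B_d$. Taking $h_0$ to minimize $\R_{tr}$ in Theorem~\ref{thm:train} now gives \cite[Theorem 2.7]{DLW}, for this or any other valid Lipschitz constant. That theorem allows a signed loss with $|\ell_{up}|\le B_l$. Applying \eqref{train} to $\ell_{up}+B_l$ covers this case with the printed factor $6B_l$.

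\begin{theorem}[One source and one target]\label{thm:single}
Let Assumptions~\ref{as:h} and~\ref{as:l} hold, let $T=S=1$ and $f_t^h=f_{R_t}^h$, and let $\ell_{up}$ be the MSE. Suppose that all restored images lie in $\mathbb X$ and that $|R_1-R_2|\le B_r$ on $\mathbb X$. With probability at least $1-\delta$,
\[
\Eg\le\cE(L_H)+\frac{8B_d\sqrt{2B_r}}{\varepsilon\sqrt M}.
\]
\end{theorem}

This is \cite[Theorem 2.10]{DLW} with smaller statistical terms. The proof there also uses, tacitly, that restored images lie in $\mathbb X$.

\section{Counterexamples}\label{sec:examples}
All regularizers in this section are linear, so \eqref{lin} is the exact solution of \eqref{model}. The failures below are therefore unrelated to the linearization. The loss is the MSE.

\subsection{Failure of the printed bound}
In our notation, the proof of \cite[Lemma 2.8]{DLW} bounds $|\langle h(\Y)^{-4},d_2\rangle|$ by a multiple of $|\sum_i d_2(i)|$. But entries that cancel in the plain sum need not cancel in the weighted one.

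\begin{proposition}\label{prop:false}
Let $M=T=S=2$ and $N_1=N_2=N$, and let $\mathrm D$ be any law with $\mathbb Y=\mathbb X=[0,\frac14]^2$. Take
\[
R_1(\X)=\X(1),\quad R_2(\X)=-\X(1),\quad R_3(\X)=\X(2),\quad R_4(\X)=-\X(2),
\]
and let $\cH$ consist of the constant maps $h_\theta\equiv(\theta,2-\theta)$ with $\frac12\le\theta\le\frac32$. The hypotheses of \cite[Theorem 2.9]{DLW} hold with $\varepsilon=\frac12$, $B_w=\frac32$, $\bar B_y=1$ and $B_d=5$, and all restored images lie in the cube. For every training set,
\[
A_1=A_2=0,\qquad \G=(2\pi N)^{-1/2},\qquad \Eg=640/81 .
\]
Hence, for each $\delta$ and all large $N$, inequality \eqref{printed} fails with probability one.
\end{proposition}

Constant maps are networks in which only the biases are nonzero, and these weights have mean one, as in the implementation of \cite{DLW}. Since $A_1=A_2=0$, no change of constants repairs \eqref{printed}.

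\subsection{Optimality of the corrected divergence}

\begin{proposition}\label{prop:sharp}
Fix $M$, $B_d$ and $\varepsilon<B_w$. Suppose that \eqref{main} holds with $\E\{c_1A_1+c_2\tilde A_2\}$ in place of $\Omega$, for all instances whose restored images lie in the cube. Then $c_1\ge4B_d\kappa_2/\sqrt M$ and $c_2\ge\kappa_4/M$.
\end{proposition}

For $\varepsilon=\frac14$ and $B_w=1$, this requires $c_1\ge60B_d/\sqrt M$, whereas \eqref{printed} has $32B_d/\sqrt M$. The example that forces this has $T=S=1$ and $\tilde A_2=A_2$. Thus the powers of $\varepsilon$ in \eqref{printed} are a second, independent error.

\begin{remark}\label{rem:cube}
Bounding the loss only on the cube does not suffice, even when source and target agree. Let $M=T=S=N_1=B_d=1$ and $R_1(x)=R_2(x)=rx$. Let $\X=\Y$ equal $0$ with probability $\frac13$ and $1$ otherwise, and let $\cH=\{y\mapsto1+y,\ y\mapsto2-y\}$. The two risks are $18r^2/48$ and $33r^2/48$. If the sample is $0$, the second map is selected and $\Eg=5r^2/16$. With the cube constants $B_l=L_n=4$, the right side of \eqref{printed} is $O(r)$, so the bound fails for $\delta<\frac13$ and large $r$.
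\end{remark}

\subsection{Discussions}
The shortest route to \eqref{train} that we can assemble from the literature is already shorter than the one in \cite{DLW}. It applies McDiarmid's inequality to the deviation minus twice the empirical Rademacher complexity, symmetrizes with a ghost sample, and applies Maurer's inequality to the composite loss. It yields the same constants as ours. However, it rests on three theorems about $n$ samples, proved respectively by a martingale, by an exchange of two samples, and by an induction over coordinates.

In Appendix~\ref{app:main} these three arguments become one telescoping sum. The intermediate Rademacher process disappears, because the summands not yet replaced are simply left as they were. The only concentration tool is Hoeffding's lemma \cite{Hoe}, whose one-line proof is included. The local inequalities are classical, and the simplification lies in the way they are combined.

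\section{Conclusions}\label{sec:concl}
The generalization theory of DLW reduces to a one-sample inequality, one martingale and the expansion of a square. The statistical terms of \cite{DLW} are valid and can be reduced. The divergence must compare squared gradients pixel by pixel, because the weights act pixel by pixel. Two limitations of the original analysis remain: the explicit divergence for several models concerns the linearized solution, and it is symmetric in source and target.

\appendix
\section{Proofs of lemmas and theorems}

\subsection{The main theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
(a) The functions $v\pm2\psi_z$ have average $v$, which gives the lower bound. The upper bound follows from $0\le\psi_z\le b$.

(b) We have
\[
v+\E_z\psi_z-\psi_z=\tfrac12\E_z(v+2\psi_z)+\tfrac12(v-2\psi_z)\le\tfrac12\E_z\sup(v+2\psi_z)+\tfrac12\sup(v-2\psi_z).
\]
Take the supremum on the left, and then the expectation.

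(c) Fix $h,h'$. Given $g$, select the one whose value at $\Y$ has the larger inner product with $g$, breaking ties by a fair coin. By symmetry, each is selected with probability $\frac12$. The larger inner product has mean $\frac12\E|\langle g,h(\Y)-h'(\Y)\rangle|=\|h(\Y)-h'(\Y)\|/\sqrt{2\pi}$. Hence the right side of (c) is at least
\[
\frac{v(h)+v(h')}2+L\|h(\Y)-h'(\Y)\|\ \ge\ \frac{v(h)+2\psi_z(h)}2+\frac{v(h')-2\psi_z(h')}2 .
\]
Take the supremum over $h$ and $h'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Put $\psi_k(h)=a_k\,\ell_{up}(f_{t(k)}^h(\Y_k),\X_k)$ and
\[
D_k=\E\psi_k-\psi_k,\qquad G_k(h)=\sqrt{2\pi}\,L_n\Lambda\,a_k\langle g_k,h(\Y_k)\rangle,\qquad
\Phi_k=\sup\Big(\sum_{j\le k}G_j+\sum_{j>k}D_j\Big).
\]
Since $\sum_kD_k=\R_{tr}-\hat\R_{tr}$ and $\hat\R_{tr}(\hat h)\le\hat\R_{tr}(h_0)$,
\[
\R_{tr}(\hat h)-\R_{tr}(h_0)\le F:=\Phi_0-\sum_kD_k(h_0).
\]
Let $\E_k$ denote expectation given $z_1,\dots,z_k$, so that all Gaussian vectors are integrated out. Then $\E_0\Phi_0=\E_0F$ and $\E_n\Phi_n=\sqrt{2\pi}L_n\Lambda\G$.

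The function $v_k=\sum_{j<k}G_j+\sum_{j>k}D_j$ does not involve $(z_k,g_k)$, and
\[
\Phi_{k-1}=\sup(v_k+D_k),\qquad \Phi_k=\sup(v_k+G_k).
\]
Fix all variables except $(z_k,g_k)$. Apply Lemma~\ref{lem:one} to $v_k$ and $\psi_k$, with $b=a_kB_l$ and $L=a_kL_n\Lambda$, and call the resulting function $\mu_k$. Integrating (b) and (c) gives $\E_{k-1}\Phi_{k-1}\le\E_{k-1}\mu_k$ and $\E_k\mu_k\le\E_k\Phi_k$. Therefore
\[
\sum_{k=1}^n(\E_k-\E_{k-1})\mu_k\le\sum_{k=1}^n(\E_k\Phi_k-\E_{k-1}\Phi_{k-1})=\E_n\Phi_n-\E_0F .
\]
Subtracting this from $\sum_k(\E_k-\E_{k-1})F=F-\E_0F$, we obtain
\begin{equation}\label{path}
F\le\sqrt{2\pi}\,L_n\Lambda\,\G+\sum_{k=1}^n\xi_k,\qquad \xi_k=(\E_k-\E_{k-1})(F-\mu_k).
\end{equation}

It remains to bound this martingale, which we do as in \cite{Hoe,Azu,McD}. Changing $z_k$ alone changes $F$ by at most $2a_kB_l$ and, by (a), changes $\mu_k$ by at most $a_kB_l$. So, by independence, given $z_1,\dots,z_{k-1}$ the variable $\xi_k$ has mean zero and lies in an interval of length $3a_kB_l$. The function $\lambda\mapsto\log\E_{k-1}e^{\lambda\xi_k}$ vanishes at $0$ together with its derivative. Its second derivative is the variance of a law on that interval, hence at most $9a_k^2B_l^2/4$. Thus $\E_{k-1}e^{\lambda\xi_k}\le e^{9\lambda^2a_k^2B_l^2/8}$. Iterating, and using Markov's inequality with $\lambda=4s/(9B_l^2\nu^2)$, gives
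\[
\mathbb P\Big(\sum_k\xi_k>s\Big)\le e^{-\lambda s+9\lambda^2B_l^2\nu^2/8}=e^{-2s^2/(9B_l^2\nu^2)} .
\]
This equals $\delta$ for $s=3B_l\nu\sqrt{\log(1/\delta)/2}$, and \eqref{train} follows from \eqref{path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $w\mapsto w^{-2}$ is $2\varepsilon^{-3}$-Lipschitz on $[\varepsilon,\infty)$, and $2\bar B_y\varepsilon^{-3}\le\bar L_H$. So \eqref{lip} holds with $\Lambda=\bar L_H$. Theorem~\ref{thm:train} with $h_0=h_0^*$ and the identity
\begin{equation}\label{split}
\Eg=\big[\R_{tr}(\hat h)-\R_{tr}(h_0^*)\big]+\big[\Delta(\hat h)-\Delta(h_0^*)\big]
\end{equation}
give \eqref{main}. Next, expanding $\|\Y-\X-h(\Y)^{-2}\odot\nabla R_t(\Y)\|^2$ and averaging over $t$ yields
\[
\Delta(h)=\frac1M\,\E\Big\{2\big\langle\Y-\X,\ h(\Y)^{-2}\odot d_1\big\rangle-\big\langle h(\Y)^{-4},d_2\big\rangle\Big\}.
\]
Replacing $h$ by $h'$ changes each entry of $h(\Y)^{-j}$ by at most $\kappa_j$. Since $\|\Y-\X\|\le2B_d\sqrt M$, the first term in braces changes by at most $4B_d\sqrt M\kappa_2A_1$. The second changes by at most $\kappa_4\tilde A_2$. This proves \eqref{div}.
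\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first two terms of \eqref{main} are at most those of \eqref{printed}. In case (i), $\Omega\le2\sup|\Delta|\le U$. In case (ii), $\tilde A_2=A_2$, $\kappa_2\le2/\varepsilon$ and $\kappa_4\le2/\varepsilon^2$, so \eqref{div} gives $\Omega\le U$.
\end{proof}

\subsection{Exact solutions}
Write $\W=h(\Y)$. The objective in \eqref{model} is proper, closed and strongly convex. It therefore has a unique minimizer $x$, characterized by $\W^2\odot(\Y-x)\in\partial R(x)$.

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $R=R_t$, $x=f_t^h(\Y)$ and $p\in\partial R(x')$. Adding the subgradient inequalities at $x$ and $x'$ gives $\langle\W^2\odot(\Y-x)-p,\,x-x'\rangle\ge0$. Equivalently, $\|\W\odot(x-x')\|^2\le\langle\W^2\odot(\Y-x')-p,\,x-x'\rangle$. Hence
\[
\varepsilon^2\|x-x'\|\le\|\W^2\odot(\Y-x')-p\| .
\]
Using one fixed pair $(x',p)$ shows that $x$ is bounded uniformly in $h$ and $\Y$, so $\rho_0<\infty$. Now take $x'=f_t^{h'}(\Y)$ and $p=h'(\Y)^2\odot(\Y-x')$. The right side is then at most $2B_w\rho_0\|h(\Y)-h'(\Y)\|$.
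\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We compare the two solutions as in \cite{DLW}. Let $x_t=f_t^h(\Y)$. Adding the subgradient inequalities for $R_1$ at $x_1$ and for $R_2$ at $x_2$ gives
\[
\varepsilon^2\|x_1-x_2\|^2\le\|\W\odot(x_1-x_2)\|^2\le(R_1-R_2)(x_2)-(R_1-R_2)(x_1)\le2B_r .
\]
The MSE is $4B_d/\sqrt M$-Lipschitz on the cube, so $\sup|\Delta|\le4B_d\sqrt{2B_r}/(\varepsilon\sqrt M)$. Combine \eqref{split}, Theorem~\ref{thm:train} and Lemma~\ref{lem:exact}.
\end{proof}

\subsection{The counterexamples}
For a class of constant maps, $\G=\nu\,\E\sup\langle g,h\rangle$ with one standard Gaussian vector $g$. Both statistical terms then tend to zero as $\min_tN_t\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Restored entries have absolute value at most $\frac14+4<5$. We have $d_1=0$ and $d_2=(1,-1)$, so $A_1=A_2=0$. Also $\nu=(2N)^{-1/2}$ and $\G=\frac\nu2\E|g(1)-g(2)|=\nu/\sqrt\pi$.

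Put $e=\Y-\X$. The two source losses are $\frac12[(e(1)\mp\theta^{-2})^2+e(2)^2]$. Since $|e(1)|\le\frac14<\frac49\le\theta^{-2}$, both are strictly decreasing in $\theta$. Thus $\hat h=h_{3/2}$ for every training set. In the target risk the cross terms cancel, leaving
\[
\R_{te}(h_\theta)=\tfrac12\big[\E\|e\|^2+(2-\theta)^{-4}\big].
\]
So $h_0^*=h_{1/2}$ and $\Eg=\frac12(16-\frac{16}{81})=\frac{640}{81}$. The right side of \eqref{printed} is $O(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\mathbf 1$ be the all-ones vector, let $u(\X)=\langle\mathbf 1,\X\rangle$, and let $\cH$ consist of the constant maps $w\mathbf 1$ with $\varepsilon\le w\le B_w$. In both examples below $\mathrm D$ is a point mass, so $\Eg$ does not depend on the sample size. Letting that size grow, the hypothesis gives $\Eg\le c_1A_1+c_2\tilde A_2$. For small $s>0$, all restored images lie in the cube.

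1) Take $T=S=1$, $\Y=(B_d-s)\mathbf 1$, $\X=-B_d\mathbf 1$, $R_1=-s^2u$ and $R_2=su$. The source risk $(2B_d-s+s^2w^{-2})^2$ is least at $w=B_w$. The target risk $(2B_d-s-sw^{-2})^2$ is least at $w=\varepsilon$. Hence
\[
\Eg=4B_d\kappa_2s+O(s^2),\qquad A_1=\sqrt M(s+s^2),\qquad \tilde A_2=A_2=M(s^2-s^4).
\]
Dividing by $s$ and letting $s\to0$ gives $c_1\ge4B_d\kappa_2/\sqrt M$.

2) Take $T=1$, $S=2$, $\Y=0$, $\X=-B_d\mathbf 1$, $R_1=s^3u$, $R_2=su$ and $R_3=-su$. The source risk $(B_d-s^3w^{-2})^2$ is least at $w=\varepsilon$, and the target risk is $B_d^2+s^2w^{-4}$. Hence
\[
\Eg=\kappa_4s^2,\qquad A_1=\sqrt M s^3,\qquad \tilde A_2=M(s^2-s^6).
\]
Dividing by $s^2$ and letting $s\to0$ gives $c_2\ge\kappa_4/M$.
\end{proof}

\end{document}
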